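# When Can All Clear Preferences Be Learned from $O(n\log n)$ Non-Actively Chosen Pairs? A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Several models of pairwise comparisons, including low-rank models, allow $n$ items to be ranked from $O(n\log n)$ random pairs. We give a necessary and sufficient condition for a strong form of this property.

Fix a margin $\Delta$. The learner must assert every preference with $P_{ij}\ge\frac12+\Delta$ and none with $P_{ij}\le\frac12$, erring on each pair with probability at most $n^{-5}$. The items are drawn at random from a pool whose preference matrix lies in a known class. For classes closed under relabeling and deleting items, this is the usual minimax setting.

For every class with clear preferences in arbitrarily large pools, we prove that the optimal number of random pairs is $\Theta(n\log n)$, $\Theta(n^{3/2}\sqrt{\log n})$, or at least $(1-o(1))\binom n2$. All three cases occur, and two dimensions of the class decide which one holds. For each fixed class, the first two rates are attained in polynomial time. If the pairs may be chosen in any non-active way, the middle case disappears. For classes closed under relabeling and deletion, with unrestricted repetition of comparisons, we identify the obstructions explicitly.

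**Keywords:** Ranking; pairwise comparisons; sample complexity; matrix completion.

## 1. Introduction

Suppose item $i$ beats item $j$ with unknown probability $P_{ij}$, and the pairs to be compared must be fixed before any outcome is seen. Rajkumar and Agarwal (2016) asked which conditions on $\mathbf P$ allow a good ranking from $O(n\log n)$ such pairs. They gave a sufficient condition: stochastic transitivity, together with low rank and incoherence under a link function. Our aim is a condition that is also necessary.

The answer depends on what a good ranking is. If only the *fraction* of misordered pairs matters, transitivity with a margin already suffices. Repeated comparisons reveal the direction of each sampled pair, and permutations have VC dimension $n-1$ (see Ailon, 2012), so any consistent permutation will do. We study the stronger requirement that *every* clear preference be found and no false preference be asserted. This is a certified version of PAC ranking (Szörényi et al., 2015).

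Guarantees that hold for all pairs at once have been obtained one model at a time. They are known for the Bradley-Terry-Luce (BTL) model (Chen et al., 2019), for other score-based models (Han et al., 2023), for separated Borda scores (Shah and Wainwright, 2018), and for low-rank models (Lee and Chen, 2026). In matrix estimation, nearest-neighbor methods for Lipschitz latent variable models use about $n^{3/2}$ entries (Lee et al., 2016). Borgs et al. (2022) reduce this to nearly $n\log n$ when the rank is finite. These results do not say which other models can be handled, or which rates are possible.

One might expect many rates. Two given items are joined by a path of $\ell$ comparisons once about $n^{1+1/\ell}$ random pairs are sampled, which suggests the exponents $2,\frac32,\frac43,\ldots$. We show that this sequence collapses after its second term.

**Table 1:** The three types of classes, for a fixed margin and error $n^{-5}$ per pair.

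| Type | What reveals a preference | Random pairs | Best non-active design | Example |
|---|---|---|---|---|
| I | Results against different opponents | $\Theta(n\log n)$ | $O(n\log n)$ | Bounded, well-conditioned low rank |
| II | Results against common opponents | $\Theta(n^{3/2}\sqrt{\log n})$ | $O(n\log n)$ | A transitive class of rank at most 4 |
| III | Only a direct comparison | $\ge(1-o(1))\binom n2$ | $\ge(1-o(1))\binom n2$ | Noisy permutations; unbounded BTL |

The main step is a simulation theorem. Suppose a rule decides a preference from a round robin among $k$ random opponents, each of whom meets just one of the two items. A sparse comparison graph typically contains no such round robin. We show that $\mathrm{poly}(k)\cdot n$ random pairs suffice to impute one that the rule cannot distinguish from a real one. Conversely, any algorithm that succeeds with few random pairs, even at a single value of $n$, yields such a rule.

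Several of our tools are borrowed. The rules resemble canonical graph testers (Goldreich and Trevisan, 2003), and the passage from queries to samples was studied by Goldreich and Ron (2016). The simulation adapts the counting lemma for dense graphs (Lovász and Szegedy, 2006) and the idea of matching a family of tests (Trevisan et al., 2009). Its efficient version uses Grothendieck's inequality as in Guédon and Vershynin (2016). Chatterjee (2020) treats a complementary problem: he fixes the low-rank model and characterizes the good sampling patterns.

### 1.1. Summary of Contributions

For a fixed margin, in the sampling model of Section 2.1:

- We prove the trichotomy of Table 1, with matching dependence on the error probability for random pairs in types I and II (Theorem 11). No rank, link, smoothness or transitivity is assumed.
- We define a dimension that determines, up to a polynomial, how many random pairs per item are needed (Corollary 12).
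- For classes closed under relabeling and deletion, with unrestricted repetitions, we characterize the types by explicit obstructions (Theorem 7).
- We give a partial converse to the low-rank condition: in a type I class, the pattern of clear preferences has a representation of bounded rank (Proposition 8).

Our constants are general rather than sharp. For a particular model, a specialized analysis can give better ones.

### 1.2. Organization

Section 2 fixes the setting. Section 3 defines the types and describes their structure. Section 4 presents the algorithm, Section 5 the sample complexity bounds, and Section 6 examples. Proofs are in the appendices.

## 2. Preliminaries and Background

### 2.1. Problem Setup

Let $\mathcal P_N$ be the set of $\mathbf P\in[0,1]^{N\times N}$ with $P_{uv}+P_{vu}=1$. A *class* is any set $\mathcal C\subseteq\bigcup_N\mathcal P_N$.

Fix $\Delta\in(0,\frac12)$. An *instance* of size $N$ is a triple $(\mathbf P,i,j)$ with $\mathbf P\in\mathcal C\cap\mathcal P_N$ and $i\ne j$. It is *positive* if $P_{ij}\ge\frac12+\Delta$ and *negative* if $P_{ij}\le\frac12$. **We assume throughout that $\mathcal C$ has positive instances of arbitrarily large size.**

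The $n$ items to be ranked are drawn from a pool of size $N\ge n$ by a uniformly random injection $[n]\to[N]$. We identify the drawn items with their labels in $[n]$. A set $E$ of pairs of labels is chosen independently of this draw, and each pair in $E$ is compared $K$ times. We write $Y_{uv}\in\Sigma=\{0,\ldots,K\}$ for the number of wins of $u$ over $v$. Under *random pairs*, each pair belongs to $E$ independently with probability $p$.

The algorithm knows $\mathcal C$, sees $E$ and the outcomes, and returns a set $A$ of ordered pairs. It *errs* on a positive instance if $(i,j)\notin A$, and on a negative instance if $(i,j)\in A$.

**Definition 1 (Risk)** *The risk of an algorithm is the supremum, over positive and negative instances of size at least $n$, of its error probability conditional on $i$ and $j$ being drawn. Let $R_K(n,p)$ be the infimum of the risk under random pairs, and let*
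$$m_K(n,\delta)=\inf\Big\{p\tbinom n2: R_K(n,p)\le\delta\Big\},\qquad \inf\emptyset=\infty .$$

Risk $n^{-5}$ implies that, with probability at least $1-n^{-3}$, no error occurs at all. If $\mathbf P$ is stochastically transitive, $A$ is then acyclic. Any topological ordering of $A$ ranks every clear pair correctly.

Our upper bounds include the case $N=n$, where the whole pool is ranked. Our lower bounds may use $N>n$. This makes no difference for the hereditary classes defined next.

### 2.2. Classes of Preference Matrices

A class is *hereditary* if it is closed under relabeling and deleting items. For such a class, conditioning on the drawn set shows that only $N=n$ matters in Definition 1.

We will use the following hereditary classes.

- *Stochastically transitive* (ST): the relation $P_{uv}>\frac12$ is transitive.
- *Strongly stochastically transitive* (SST): $P_{uv}\ge\frac12$ implies $P_{uh}\ge P_{vh}$ for all $h$.
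- *Noisy permutations*: for some ordering and some $q\in(\frac12,1]$, each item beats each later item with probability $q$.
- *BTL* and *Thurstone*: $P_{uv}=F(s_u-s_v)$ for real scores $s_u$, where $F$ is the logistic or the normal distribution function.

### 2.3. The Cut Norm

For a matrix $\mathbf X$, let
$$\|\mathbf X\|_\square=\max_{S,S'}\Big|\sum_{u\in S,v\in S'}X_{uv}\Big|,\qquad \|\mathbf X\|_G=\max\sum_{u,v}X_{uv}\langle x_u,y_v\rangle,$$
where the second maximum is over unit vectors. The latter norm is the value of a semidefinite program.

**Theorem 2 (Alon and Naor, 2006; Frieze and Kannan, 1999)**

*(i) $\|\mathbf X\|_\square\le\|\mathbf X\|_G\le8\|\mathbf X\|_\square$.*

*(ii) Given $\theta>0$ and $L$ matrices in $[0,1]^{N\times N}$, there is a partition of $[N]$ into at most $r_0(\theta,L)$ parts such that each matrix is within $\theta N^2$ of its blockwise average in cut norm.*

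## 3. Panel Tests

Given an instance of size $N\ge k+2$, a *panel* is a uniformly random sequence $h_1,\ldots,h_k$ of distinct items other than $i,j$. We consider two ways of using it.

- The *shared record* consists of $Y_{h_ah_b}$ for all $a<b$, and both $Y_{ih_a}$ and $Y_{jh_a}$ for all $a$.
- The *split record* consists of $Y_{h_ah_b}$ for all $a<b$, independent fair coins $c_a\in\{1,2\}$, and one further entry for each $a$. That entry is $Y_{ih_a}$ if $c_a=1$, and $Y_{jh_a}$ if $c_a=2$.

Neither record compares $i$ with $j$. In the split record they also have no common opponent.

**Definition 3 (Tests and dimensions)** *A split test of size $k\ge2$ is a function $\varphi$ from split records to $[0,1]$ such that $\mathbb E\varphi\ge\frac23$ on all positive instances, and $\mathbb E\varphi\le\frac13$ on all negative instances, of size at least $k+2$. The split dimension $D^{\rm sp}_K$ is the least size of such a test, or $\infty$ if there is none. Shared tests and the shared dimension $D^{\rm sh}_K$ are defined in the same way.*

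A split record can be generated from a shared one, so $D^{\rm sh}_K\le D^{\rm sp}_K$.

**Definition 4 (Types)** *At a given $K$, a class has type I if $D_K^{\rm sp}<\infty$, type II if $D_K^{\rm sh}<\infty=D_K^{\rm sp}$, and type III if $D_K^{\rm sh}=\infty$.*

Comparisons can be discarded, so the type can only improve as $K$ grows. The *unrestricted type* is the best type over all $K$.

The unrestricted type can be described without noise. The *noiseless record* has $P_{uv}$ in place of each $Y_{uv}$. A split or shared *score* is a continuous function $f$ on all possible noiseless records of some fixed panel size such that, for some $N_0$,
$$\inf_{\text{positive, size}\ge N_0}\mathbb Ef\;>\;\sup_{\text{negative, size}\ge N_0}\mathbb Ef .$$

**Lemma 5** *A class has a split test for some $K$ if and only if it has a split score. The same holds for shared tests and scores.*

For hereditary classes, it is enough to consider two items facing a homogeneous crowd.

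Let $\mathcal I_k^+$ be the closure of the set of positive instances on the items $\{i,j,1,\ldots,k\}$, with the entries between $i$ and $j$ erased. Define $\mathcal I_k^-$ likewise from negative instances. For $q\in[0,1]$ and $z_1,\ldots,z_k\in[0,1]^2$, let $\mathbf W(q;z_1,\ldots,z_k)$ be the array with
$$P_{hh'}=q\quad(1\le h<h'\le k),\qquad (P_{ih},P_{jh})=z_h .$$

**Definition 6 (Crowds)** *A crowd is a pair $(q,\mu)$, where $q\in[0,1]$ and $\mu$ is a probability measure on $[0,1]^2$. It is positive if $\mathbf W(q;z_1,\ldots,z_k)\in\mathcal I_k^+$ for every $k$ and all $z_1,\ldots,z_k\in\operatorname{supp}\mu$. Negative crowds are defined using $\mathcal I_k^-$.*

**Theorem 7 (Characterization for hereditary classes)** *Let $\mathcal C$ be hereditary.*

*Part 1. Its unrestricted type is I if and only if there are no positive crowd $(q,\mu)$ and negative crowd $(q,\nu)$ such that $\mu$ and $\nu$ have the same first marginal and the same second marginal.*

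*Part 2. Its unrestricted type is III if and only if some crowd $(q,\mu)$, with $\mu$ a point mass, is both positive and negative.*

Whether or not the class is hereditary, type I forces a form of low rank.

**Proposition 8 (Bounded rank is necessary)** *If $\mathcal C$ has type I at some $K$, there is a constant $r$ with the following property. For every $\mathbf P\in\mathcal C$, some $\pm1$ matrix of rank at most $r$ equals $+1$ on all positive pairs and $-1$ on all negative pairs.*

## 4. Panel Simulation Algorithm

The algorithm first completes the table of outcomes, and then runs a panel test on the completed table. The completion need not be accurate in any individual entry. It only has to reproduce the statistics to which the test is sensitive.

Fix a split or shared test $\varphi$ of size $k$. A *table* is an array $\mathbf Z\in\Sigma^{n\times n}$ with zero diagonal. A *probe* is a function $g:[n]\times[n]\times\Sigma\to[0,1]$ obtained as follows. Choose panel positions $a<b$, and let $g(u,v,s)$ be the value of $\varphi$ on a record in which:

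- the entry between positions $a$ and $b$ is $s$;
- the other entries involving position $a$ are given by an arbitrary function $\alpha(u)$;
- the other entries involving position $b$ are given by an arbitrary function $\beta(v)$;
- all remaining entries, and all coins, are arbitrary constants.

The set $\mathcal G$ of probes does not depend on the data. Put
$$\langle g,\mathbf Z\rangle=n^{-2}\sum_{u\ne v}g(u,v,Z_{uv}).$$

We also need to turn a random set $S\subseteq[n]\setminus\{i,j\}$ into independent draws. Its *stream* is produced as follows. List $S$ in random order. When $t$ distinct items have been produced, repeat a uniformly chosen one of them with probability $t/(n-2)$, and otherwise produce the next item of the list.

> **Algorithm 1** Panel Simulation
>
> **Parameters:** A test $\varphi$ of size $k$, and $\delta\in(0,\frac12]$. Set $\eta=1/(24k^2)$, $T=\lceil300\log(8/\delta)\rceil$ and $p_0=1-\sqrt{1-p}$.
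>
> **Input:** Random pairs $E$ and their outcomes.
>
> - **Divide.** Generate $E_0,E_1$ with $E_0\cup E_1=E$, so that unconditionally they are independent sets of random pairs with parameter $p_0$.
> - **Complete.** Find a table $\mathbf Z$ with $|\langle g,\mathbf Z\rangle-\widehat g|\le\eta$ for all $g\in\mathcal G$, where
> $$\widehat g=\frac1{p_0n^2}\sum_{(u,v):\{u,v\}\in E_0}g(u,v,Y_{uv}).$$
> If there is none, take any table.
> - **Test.** For each ordered pair $(i,j)$, form $T$ records as follows.
>   - For a split test, toss the coins. Take $h_a$ from the stream of $E_1$-neighbors of $i$ if $c_a=1$, and from that of $j$ if $c_a=2$.
>   - For a shared test, take each $h_a$ from the stream of common $E_1$-neighbors.
>   - Use $Z_{h_ah_b}$ within the panel, and the observed outcomes against $i$ and $j$.
>
>   Put $(i,j)$ in $A$ if each neighbor set used has at least $Tk$ items other than $i,j$, and the average of $\varphi$ exceeds $\frac12$.
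>
> **Output:** $A$.

## 5. Analysis

### 5.1. Guarantees for Panel Simulation

**Theorem 9 (Upper bounds)** *There is an absolute constant $C_0$ such that the following hold for $\delta\in(0,\frac12]$.*

*(a) Given a split test of size $k$, Algorithm 1 has risk at most $\delta$ whenever*
$$pn\ge C_0\big(k^5\log(K+1)+k^2\log(1/\delta)\big).\tag{1}$$

*(b) Given a shared test of size $k$, it has risk at most $\delta$ whenever (1) holds and $p^2n\ge C_0k\log(1/\delta)$.*

*(c) Given a shared test of size $k$, and $n\ge C_0k^2\log(1/\delta)$, some non-active design with at most $C_0nk\log(1/\delta)$ pairs achieves risk at most $\delta$.*

*For a fixed test, (c) is achieved in polynomial time. So are (a) and (b), after replacing $k^5\log(K+1)$ by a larger constant depending only on $k$ and $K$.*

### 5.2. Lower Bounds and the Trichotomy

**Theorem 10 (Lower bounds)** *Let $n\ge4$.*

*(a) $R_K(n,p)\ge\frac12(1-p)^{2n}$. Every non-active design with at most $m$ pairs has risk at least $\frac12(1-4m/n)$.*

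*(b) If $D_K^{\rm sp}>n-2$, then $R_K(n,p)\ge\frac13(1-p)(1-p^2)^n$.*

*(c) If $D_K^{\rm sh}>n-2$, then every non-active design with at most $m$ pairs in expectation has risk at least $\frac13\big(1-m/\binom n2\big)$.*

Together these give our main result.

**Theorem 11 (Trichotomy)** *Fix $\Delta$, $K$ and any class with positive instances of arbitrarily large size. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $e^{-cn}\le\delta\le\frac18$,*
$$m_K(n,\delta)\ \begin{cases}=\Theta\big(n\log(1/\delta)\big)&\text{in type I},\\[2pt] =\Theta\big(n^{3/2}\sqrt{\log(1/\delta)}\big)&\text{in type II},\\[2pt] \ge(1-3\delta)\binom n2&\text{in type III}.\end{cases}$$
*The constants depend only on $\mathcal C,\Delta,K$, and the first two rates are attained in polynomial time.*

*Over all non-active designs, the optimal number of pairs lies between $n/8$ and $O(n\log(1/\delta))$ in types I and II. It is at least $(1-3\delta)\binom n2$ in type III.*

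*If $K$ may be chosen freely, even as a function of $n$ and $\delta$, the same conclusions hold with the unrestricted type.*

When $K$ is free, comparing all pairs suffices by Hoeffding's inequality. The third rate is then $\Theta(n^2)$.

The next statement has only absolute constants.

**Corollary 12 (The split dimension governs the pairs per item)** *Let $d_K$ be the least integer $d\ge2$ such that $R_K(n,d/n)\le\frac18$ for all $n\ge d$, or $\infty$ if there is none. For an absolute constant $C$,*
$$\tfrac12\sqrt{D_K^{\rm sp}}\;\le\;d_K\;\le\;C\,(D_K^{\rm sp})^5\log(K+1).$$
*Moreover, if $R_K(n_1,p)\le\frac18$ for a single $n_1\ge4$ and some $p\le1/(2\sqrt{n_1})$, then $d_K\le Cn_1^5\log(K+1)$.*

**Remark 1** One may instead call an instance negative only when $P_{ij}\le\frac12-\Delta$. All proofs remain valid, and the examples below keep their types. The lower bounds for this variant also apply to algorithms that merely output a permutation. Ordering all clear pairs of a transitive matrix by a permutation thus lies between the two variants. We do not claim a trichotomy for that task when the two variants have different types.

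## 6. Examples

Types in this section are unrestricted unless stated otherwise.

**Proposition 13 (Type I)** *Each of the following conditions implies type I.*

*(a) Low rank under a link. Fix $\rho,\sigma>0$ and a continuous, strictly increasing $\psi$ on $[\rho,1-\rho]$ with $\psi(1-x)=-\psi(x)$. Every $\mathbf P\in\mathcal C\cap\mathcal P_N$ has entries in $[\rho,1-\rho]$, and every nonzero singular value of $\psi(\mathbf P)$ is at least $\sigma N$.*

*(b) No isolated items. For every $\epsilon>0$ there is $\gamma(\epsilon)>0$ such that, in every $\mathbf P\in\mathcal C\cap\mathcal P_N$, each item $u$ has at least $\gamma(\epsilon)N$ items $v$ with $\max_h|P_{uh}-P_{vh}|\le\epsilon$.*

Part (a) is the setting of Rajkumar and Agarwal (2016) for such links, with their $P_{\min}$ and $\Sigma_{\min}$ bounded below. Part (b) involves neither a rank nor a link. It includes $P_{uv}=F(x_u,x_v)$, where $F$ is unknown with a bounded Lipschitz constant and the items occupy a regular grid in a unit cube of fixed dimension, in unknown order.

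**Proposition 14 (Types II and III)**

*(a) Noisy permutations, ST, SST, BTL and Thurstone all have type III. So does the class of ST matrices of rank at most 2 under a link with $\psi(\frac12)=0$.*

*(b) For $\Delta\le\frac15$, some hereditary class of ST matrices, of rank at most 4 under every such link, has type II.*

Rajkumar and Agarwal (2016, Remark 1) asked about improving the dependence on $P_{\min}$. For our guarantee, part (a) shows that the dependence cannot be removed, even under BTL and with unlimited repetitions.

Under strong transitivity, either counting wins works or nearly all pairs are needed.

**Proposition 15 (Strong transitivity)** *Suppose every matrix in $\mathcal C$ is SST, and let*
$$\beta^*=\lim_{N_0\to\infty}\ \inf_{\text{positive, size }N\ge N_0}\ \frac1N\sum_h(P_{ih}-P_{jh}).$$
*At every $K$, the class has type I if $\beta^*>0$ and type III if $\beta^*=0$.*

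In particular, BTL and Thurstone with scores in a fixed bounded interval have type I at $K=1$.

## 7. Conclusion

For a fixed margin and items sampled from a pool, all clear preferences can be learned from $O(n\log n)$ random pairs exactly when the class has a split test. They can be learned from $O(n\log n)$ non-actively chosen pairs exactly when it has a shared test. Otherwise almost every pair must be compared.

It remains open to find the best exponents in Corollary 12, to classify the rates when $\Delta$ shrinks with $n$, and to treat comparisons of more than two items.

## Appendix A. Proof of Lemma 5

Given a test $\varphi$, let $f$ be its conditional expectation given the noiseless record. This is a polynomial in the probabilities, and it is a score.

Conversely, let $f$ be a score with panel size $k$. After an affine change, $\mathbb Ef\ge1$ on positive instances and $\mathbb Ef\le-1$ on negative instances of size at least $N_0$. Since $f$ is bounded and uniformly continuous, for large $K$, replacing each $P_{uv}$ by $Y_{uv}/K$ changes $\mathbb Ef$ by at most $\frac12$, uniformly over instances.

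By Hoeffding's inequality, for a large constant $\ell$, the average of $f$ over $\ell$ independent noisy records has the correct sign with probability at least $0.9$.

Let $k'=\max(N_0,10\ell^2k^2)$. In a pool of size at least $k'+2$, the $\ell$ independent panels are disjoint with probability at least $0.9$. Conditional on this event, they are distributed as $\ell$ consecutive pieces of one panel of size $k'$. Applying the sign rule to those pieces therefore succeeds with probability at least $0.8$, and gives a test. ∎

## Appendix B. Proof of Theorem 7

**Crowds exclude tests.** Let $(q,\mu)$ be positive and $(q,\nu)$ negative, with equal marginals. Suppose $f$ is a split score with panel size $k$, normalized as in Appendix A. Take $L\ge\max(k,N_0)$. By continuity, $\mathbb Ef\ge1$ on $\mathcal I_L^+$ and $\mathbb Ef\le-1$ on $\mathcal I_L^-$.

Draw $z_1,\ldots,z_L$ independently from $\mu$, and take a noiseless split record of $\mathbf W(q;z_1,\ldots,z_L)$. The record reads at most one coordinate of each $z_h$. Its law is therefore unchanged when $\mu$ is replaced by $\nu$, which is a contradiction. By Lemma 5, there is no split test.

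If a crowd is both positive and negative, then $\mathcal I_L^+$ meets $\mathcal I_L^-$ for every $L$. This excludes a shared score, and hence a shared test.

**Absence of split tests produces crowds.** Suppose there is no split test for any $K$.

*Step 1: a coupling.* Fix $k$. Let $\Lambda^\pm$ be the set of laws of the noiseless split record of a random element of $\mathcal I_k^\pm$, where the panel consists of all $k$ items in random order. Both sets are nonempty, convex and weakly compact.

If they were disjoint, the Hahn–Banach theorem would give a continuous $f$ separating them strictly. By heredity, a larger instance restricted to $i$, $j$ and a panel is an instance of size $k+2$. So $f$ would be a score, contradicting Lemma 5.

Hence $\Lambda^+$ meets $\Lambda^-$. Couple the two experiments so that their records coincide, and absorb the panel order into the labeling. We obtain random $\mathbf P\in\mathcal I_k^+$, $\mathbf Q\in\mathcal I_k^-$ and fair coins $c$ such that:

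- $c$ is independent of $\mathbf P$, and $c$ is independent of $\mathbf Q$;
- $P_{hh'}=Q_{hh'}$ for all $h,h'\in[k]$;
- $P_{ih}=Q_{ih}$ when $c_h=1$, and $P_{jh}=Q_{jh}$ when $c_h=2$.

*Step 2: homogeneous blocks.* Fix an integer $t$, and round all probabilities down to multiples of $1/t$. Put $L=64t^2(t+1)^2$, and let $B$ be large in terms of $t$.

By Ramsey's theorem, for large $k$ there are $h_1<\cdots<h_{BL}$ such that all $P_{h_ah_b}$ with $a<b$ round to one value $q_t$. Take the lexicographically first such sequence. It is determined by $\mathbf P$ alone, and also by $\mathbf Q$ alone.

Cut the sequence into $B$ consecutive blocks of length $L$. For a block $J$, let $\mu_J$ and $\nu_J$ be the empirical laws of the rounded pairs $(P_{ih},P_{jh})$ and $(Q_{ih},Q_{jh})$ over $h\in J$.

For a grid value $x$, consider
$$\frac2L\,\#\{h\in J: c_h=1,\ P_{ih}\text{ rounds to }x\}.$$
Given $\mathbf P$, its mean is the mass at $x$ of the first marginal of $\mu_J$, and its variance is at most $1/L$. The quantity is unchanged if $\mathbf P$ is replaced by $\mathbf Q$, so the same statement holds given $\mathbf Q$, with $\nu_J$. The two masses therefore differ by at most $2/\sqrt L$ in expected absolute value. The same argument applies to the second marginals.

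Let $e_J$ be the sum of the two $\ell_1$ distances between corresponding marginals. Then
$$\mathbb Ee_J\le\frac{4(t+1)}{\sqrt L}=\frac1{2t}.$$
So in some outcome at least half the blocks have $e_J\le1/t$. The number of possible pairs $(\mu_J,\nu_J)$ depends only on $t$. For large $B$, some $t$ of these blocks share one pair $(\mu_t,\nu_t)$.

Let $\ell\le t$ and $z_1,\ldots,z_\ell\in\operatorname{supp}\mu_t$. From the $a$th of these blocks, choose an item whose rounded pair is $z_a$. By heredity, $\mathbf W(q_t;z_1,\ldots,z_\ell)$ is entrywise within $1/t$ of $\mathcal I_\ell^+$. The same holds for $\nu_t$ and $\mathcal I_\ell^-$.

*Step 3: a limit.* Along a subsequence, $q_t\to q$, and $\mu_t\to\mu$ and $\nu_t\to\nu$ weakly. The limits have equal marginals. Each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_t$, and $\mathcal I_\ell^+$ is closed. Thus $(q,\mu)$ is positive. Likewise $(q,\nu)$ is negative.

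**Absence of shared tests produces a point mass.** With shared records, Step 1 gives $\mathbf P=\mathbf Q$. Steps 2 and 3 then apply with $\mu_J=\nu_J$, and give a crowd $(q,\mu)$ that is both positive and negative. The point mass at any $z\in\operatorname{supp}\mu$ has the same property. ∎

## Appendix C. Proof of Proposition 8

Let $\varphi$ be a split test of size $k$. Matrices of size $N<100k^2$ are covered by taking $r\ge100k^2$, so assume $N\ge100k^2$.

Put $W^s_{uv}=\Pr(\mathrm{Bin}(K,P_{uv})=s)$. Drawing the panel independently from $[N]$ changes its law by at most $2k^2/N\le0.02$ in total variation. So $\mathbb E\varphi$ for the pair $(i,j)$ is within $0.02$ of
$$\sum_{\text{records }(c,s)}2^{-k}\varphi(c,s)\ \mathbb E_{h\in[N]^k}\Big[\prod_{a<b}W^{s_{ab}}_{h_ah_b}\prod_{a:c_a=1}W^{s_a}_{ih_a}\prod_{a:c_a=2}W^{s_a}_{jh_a}\Big].$$

Apply Theorem 2(ii) to $\mathbf W^0,\ldots,\mathbf W^K$. Replace the factors of the first product by their blockwise averages, one at a time. When the other panel members are fixed, the factors multiplying $W^{s_{ab}}_{h_ah_b}$ form a product of $[0,1]$-valued functions of $h_a$ and of $h_b$. Each replacement therefore changes the expectation by at most $\theta$. For $\theta$ small in terms of $k,K$, the total change is at most $0.05$.

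The resulting expression depends on $i,j$ only through $w(i),w(j)$, where
$$w(u)=\Big(N^{-1}\sum_{h\in J}W^s_{uh}\Big)_{J\text{ a part},\ s\in\Sigma}.$$
It is a polynomial whose degree, coefficients and number of variables are bounded in terms of $k,K$. Hence it is uniformly Lipschitz.

Group the items by rounding $w(u)$ to a sufficiently fine fixed grid. The number of groups is bounded in terms of $k,K$. Two ordered pairs in the same pair of groups have values of $\mathbb E\varphi$ differing by less than $\frac13$, so they cannot have opposite labels. A $\pm1$ matrix that is constant on pairs of groups proves the claim. ∎

## Appendix D. Proof of Theorem 9

Fix a positive or negative instance, and let $\omega$ be its value of $\mathbb E\varphi$. For the analysis, generate $Y_{uv}$ for all pairs of drawn items, and put $Y_{uu}=0$. Let $V'=[n]\setminus\{i,j\}$. In all three parts, $n\ge C_0k^2\log(1/\delta)$. We take $C_0$ sufficiently large throughout.

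For $h\in[n]^k$ and a table $\mathbf Z$, form the record with entries $Z_{h_ah_b}$ within the panel and entries of $\mathbf Y$ against $i,j$. Let $F(h,\mathbf Z)$ be the value of $\varphi$ on this record, averaged over the coins if there are any. Put
$$\Phi(\mathbf Z)=n^{-k}\sum_{h\in[n]^k}F(h,\mathbf Z).$$

**Step 1: the drawn items represent the pool.** Let $U$ be the average of $F(h,\mathbf Y)$ over tuples of distinct elements of $V'$. Then $\mathbb EU=\omega$, and
$$|U-\Phi(\mathbf Y)|\le 2k^2/n\le\tfrac1{72}.$$

Condition on the drawn items. For each $v\in V'$, group together its outcomes against $i$, $j$ and the items of $V'$ with smaller labels. These groups are independent. Changing one affects only tuples containing $v$, and so changes $U$ by at most $k/(n-2)$.

Next, the conditional mean of $U$ is a function of the drawn set. It changes by at most $k/(n-2)$ when one item is replaced. Expose the draws in order. Two possible values of the next draw can be coupled, by transposing them, so that the final sets differ in at most one item. The martingale differences are therefore at most $k/(n-2)$.

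By Azuma's inequality, each of these two sources of fluctuation exceeds $\frac1{72}$ with probability at most
$$2\exp\Big(-\frac{n-2}{2\cdot72^2k^2}\Big)\le\frac\delta8 .$$
Thus, with probability at least $1-\delta/4$,
$$|\Phi(\mathbf Y)-\omega|\le\tfrac1{24}.\tag{2}$$

**Step 2: all probes are estimated accurately.** Each of $\alpha(u),\beta(v)$ specifies at most $k$ entries, and a record has at most $2k^2$ entries. Hence
$$|\mathcal G|\le k^22^k(K+1)^{2k^2+2kn},\qquad \log|\mathcal G|\le6kn\log(K+1).$$

Given $\mathbf Y$, the quantity $p_0n^2\widehat g/2$ is a sum of independent $[0,1]$-valued variables, one for each unordered pair. Its variance is at most $p_0n^2/2$, and $\mathbb E\widehat g=\langle g,\mathbf Y\rangle$. Bernstein's inequality gives
$$\Pr\big(|\widehat g-\langle g,\mathbf Y\rangle|>\eta\big)\le2\exp(-\eta^2p_0n^2/6).\tag{3}$$

Since $p_0\ge p/2$, condition (1) makes the exponent at least $(C_0/6912)\,kn\log(K+1)$ in absolute value. Also $\log(8/\delta)\le n$. By a union bound, with probability at least $1-\delta/4$, the table $\mathbf Y$ satisfies every constraint of the completion step. The chosen table then satisfies
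$$|\langle g,\mathbf Z\rangle-\langle g,\mathbf Y\rangle|\le2\eta\quad\text{for all }g\in\mathcal G.\tag{4}$$

**Step 3: the test cannot distinguish the tables.** Pass from $\Phi(\mathbf Y)$ to $\Phi(\mathbf Z)$ by changing the source of one within-panel entry at a time.

Consider the step that changes entry $(a,b)$. Fix the coins and all panel members except $u=h_a$ and $v=h_b$. Every other entry involving position $a$ is a function of $u$ alone, whichever table supplies it. Every other entry involving position $b$ is a function of $v$ alone. The remaining entries are constant.

The values of $\varphi$ before and after the change are therefore $g(u,v,Y_{uv})$ and $g(u,v,Z_{uv})$ for one probe $g$. They agree when $u=v$. The probe may depend on both tables, which is harmless because (4) holds for all probes. Averaging over $u,v$ and summing over the steps gives
$$|\Phi(\mathbf Z)-\Phi(\mathbf Y)|\le\tbinom k2\cdot2\eta\le\tfrac1{24}.\tag{5}$$

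**Step 4: the observed opponents suffice.** Each neighbor set $S\subseteq V'$ has a permutation-invariant law and is independent of $(\mathbf Y,\mathbf Z)$. For the analysis, extend its list by $V'\setminus S$ in random order. The extended list is a uniform ordering of $V'$, so its stream consists of independent uniform elements of $V'$. Its first $Tk$ terms lie in $S$ whenever $|S|\ge Tk$.

In the split case, the two neighbor sets are independent, because they depend on disjoint sets of pairs. Their sizes are $\mathrm{Bin}(n-2,p_0)$. In the shared case the size is $\mathrm{Bin}(n-2,p_0^2)$. By the respective hypotheses and Chernoff's bound, all required sizes are at least $Tk$ with probability at least $1-\delta/4$.

With the extended streams, the $T$ records are independent given $(\mathbf Y,\mathbf Z)$. The mean of $\varphi$ on each is the average of $F(h,\mathbf Z)$ over $(V')^k$, which is within $2k/n\le\frac1{48}$ of $\Phi(\mathbf Z)$. By Hoeffding's inequality, the empirical average is within $\frac1{24}$ of this mean, except with probability $2e^{-T/288}\le\delta/4$.

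Combine this with (2) and (5). With probability at least $1-\delta$, the algorithm's average is within $\frac3{24}+\frac1{48}<\frac16$ of $\omega$, and its decision is correct. This proves (a) and (b).

**Part (c).** Choose a uniformly random set $H$ of $Tk+2$ labels, and compare each of them with every other item. Use the stream of $S=H\setminus\{i,j\}$. All entries of the resulting shared records are observed, so Steps 1 and 4 apply with $\mathbf Z=\mathbf Y$.

**Polynomial time.** Only the completion step needs to be replaced, and it is enough to achieve (4). Put
$$\theta=\frac{2\eta}{11(K+1)^{2k+1}}.$$
For a table $\mathbf Z$, let $\mathbf Z^s$ be the indicator matrix of its off-diagonal entries equal to $s$. Let $\widehat{\mathbf Y}^s$ equal $\mathbf Y^s/p_0$ on $E_0$, and zero elsewhere.

Apply the bound in (3), with $\theta$ in place of $\eta$, to each of the $4^n$ rectangles and each $s$. Except with probability $2(K+1)4^ne^{-\theta^2p_0n^2/6}$,
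$$\|\widehat{\mathbf Y}^s-\mathbf Y^s\|_\square\le\theta n^2\quad\text{for all }s.$$

Minimize $\max_s\|\mathbf X^s-\widehat{\mathbf Y}^s\|_G$ over nonnegative matrices with zero diagonal and $\sum_sX^s_{uv}=1$ for $u\ne v$. This convex problem can be solved to additive accuracy $\theta n^2$ in polynomial time by semidefinite programming. By Theorem 2(i), the feasible point $(\mathbf Y^s)_s$ has value at most $8\theta n^2$. The computed point therefore satisfies $\|\mathbf X^s-\mathbf Y^s\|_\square\le10\theta n^2$.

Draw the entries $Z_{uv}$ independently with $\Pr(Z_{uv}=s)=X^s_{uv}$. By Hoeffding's inequality, except with probability $2(K+1)4^ne^{-2\theta^2n^2}$,
$$\|\mathbf Z^s-\mathbf Y^s\|_\square\le11\theta n^2\quad\text{for all }s.$$
With the enlarged constant in (1), the two failure probabilities sum to at most $\delta/4$.

For each $s$, a probe is constant on each of the at most $(K+1)^{2k}$ rectangles determined by $\alpha$ and $\beta$. Summing over these rectangles and over $s$ gives (4). ∎

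## Appendix E. Proof of Theorem 10

**(a)** Take a positive instance $(\mathbf P,i,j)$ of size at least $n$. Then $(\mathbf P,j,i)$ is negative. Let $\mathcal B$ be the event that neither $i$ nor $j$ is compared with anything.

On $\mathcal B$, exchanging the labels of $i$ and $j$ leaves the data unchanged. Given $\mathcal B$, the algorithm thus asserts $(i,j)$ and $(j,i)$ with equal probability, so its two conditional errors sum to one. Its risk is at least $\Pr(\mathcal B)/2$.

Under random pairs, $\Pr(\mathcal B)=(1-p)^{2n-3}$. A design with at most $m$ pairs touches at most $2m$ labels, so in that case $\Pr(\mathcal B)\ge1-4m/n$.

**(b)** We may assume $p<1$. Let $\mathcal B$ be the event that $i,j$ are not compared and have no common opponent. Then
$$\Pr(\mathcal B)=(1-p)(1-p^2)^{n-2}.$$
Suppose an algorithm has risk at most $\Pr(\mathcal B)/3$. Its error conditional on $\mathcal B$ is then at most $\frac13$ on every positive or negative instance.

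Given $\mathcal B$, each other item is independently compared with $i$ only, with $j$ only, or with neither. The first two possibilities each have probability $p/(1+p)$. Pairs among the other items remain independent with parameter $p$.

This experiment can be generated from a split record of size $n-2$. Keep each entry against $i$ or $j$ with probability $2p/(1+p)$. Keep each within-panel entry with probability $p$. Assign labels uniformly at random.

Let $\varphi$ be the probability that the algorithm asserts $(i,j)$ on the resulting data. This is a split test of size $n-2$, contrary to the hypothesis.

**(c)** Let $\mathcal B$ be the event that $i,j$ are not compared. Their labels are uniform, so $\Pr(\mathcal B)\ge1-m/\binom n2$, which we may assume is positive.

The event depends only on the design and the labels. Conditional on it, the data can be generated from a shared record of size $n-2$. As in (b), risk at most $\Pr(\mathcal B)/3$ would give a shared test of that size. ∎

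## Appendix F. Proofs of Theorem 11 and Corollary 12

**Theorem 11.** Write $\lambda=\log(1/\delta)$, so that $\log8\le\lambda\le cn$.

For the upper bounds, apply Theorem 9 with $p=C\lambda/n$ in type I and $p=C\sqrt{\lambda/n}$ in type II. Choose $C$ large in terms of the test, and then choose $c\le1$ small enough that $p\le1$.

For the lower bounds in types I and II, we may assume $p\le\frac12$, since otherwise they follow from $\lambda\le n$. Theorem 10(a) gives $\delta\ge\frac12e^{-4pn}$, so $pn=\Omega(\lambda)$. In type II, Theorem 10(b) gives $\delta\ge\frac16e^{-2p^2n}$. Since $\delta\le\frac18$, this yields $p^2n=\Omega(\lambda)$.

The type III bound is Theorem 10(c). The remaining statements about general designs follow from Theorems 9(c) and 10(a).

The constants in the lower bounds are absolute. If $K$ is free, those bounds therefore hold for every choice of $K$ with the unrestricted type. For the upper bounds, use one fixed $K$ that attains this type.

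**Corollary 12.** The upper bound on $d_K$ is Theorem 9(a) with $\delta=\frac18$.

If $n_1\ge4$ and $p\le1/(2\sqrt{n_1})$, then
$$\tfrac13(1-p)(1-p^2)^{n_1}\ge\tfrac13\cdot\tfrac34\cdot\tfrac34>\tfrac18 .$$
By Theorem 10(b), $R_K(n_1,p)\le\frac18$ forces $D_K^{\rm sp}\le n_1-2$. This proves the last assertion. When $d_K$ is finite, taking $n_1=4d_K^2$ and $p=d_K/n_1$ gives the lower bound. ∎

## Appendix G. Proof of Proposition 13

**(a)** Put $\mathbf M=\psi(\mathbf P)$, $b=\psi(1-\rho)$ and $\mathbf L=\mathbf M^\top\mathbf M/(bN)^2$. The nonzero eigenvalues of $\mathbf L$ lie in $[\sigma^2/b^2,1]$.

Let $\boldsymbol\Pi$ be the projection onto the row space of $\mathbf M$. Rows and columns of $\mathbf M$ have norm at most $b\sqrt N$, so
$$\|\boldsymbol\Pi\mathbf e_j\|\le\frac{\|\mathbf M\mathbf e_j\|}{\sigma N}\le\frac b{\sigma\sqrt N}.$$
Since $\mathbf M=\mathbf M\boldsymbol\Pi$ and $\boldsymbol\Pi$ commutes with $\mathbf L$,
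$$\big|(\mathbf M(\mathbf I-\mathbf L)^t)_{ij}\big|\le\frac{b^2}\sigma\Big(1-\frac{\sigma^2}{b^2}\Big)^t .$$
Fix $t$ so that the right side is at most $\psi(\frac12+\Delta)/4$. The $(i,j)$ entry of $\mathbf M-\mathbf M(\mathbf I-\mathbf L)^t$ then separates positive from negative instances by a constant gap.

As $\mathbf M^\top=-\mathbf M$, this entry is a fixed linear combination of the averages
$$\mathbb E_{h\in[N]^{2\ell}}\big[M_{ih_1}M_{h_1h_2}\cdots M_{h_{2\ell}j}\big],\qquad1\le\ell\le t.$$
Extend $\psi$ continuously to $[0,1]$, and multiply each product by $4\cdot\mathbf 1(c_1=1,c_{2\ell}=2)$. This preserves its mean and makes it a continuous function of a noiseless split record. Using a panel instead of independent items changes the mean by $O(1/N)$. We obtain a split score, and Lemma 5 applies.

**(b)** Let $d(u,v)=N^{-1}\sum_h|P_{uh}-P_{vh}|$. Put $\epsilon=\Delta/20$ and $\tau=\epsilon\gamma(\epsilon)$.

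Suppose $|P_{uh}-P_{vh}|\ge3\epsilon$ for some $h$. Then $|P_{uh'}-P_{vh'}|\ge\epsilon$ for each of the at least $\gamma(\epsilon)N$ items $h'$ whose rows are within $\epsilon$ of row $h$. Hence
$$d(u,v)<\tau\quad\Longrightarrow\quad\max_h|P_{uh}-P_{vh}|<3\epsilon.\tag{6}$$

Call the first $k_1$ panel members candidates and the next $k_2$ references. For a large constant $k_1$, with probability at least $0.9$ each of $i,j$ has a candidate within distance $\tau/4$.

For each candidate $u$, estimate $d(i,u)$ by
$$\frac2{k_2K}\sum_{\text{references }h\text{ with coin }1}|Y_{ih}-Y_{uh}|.$$
Estimate $d(j,u)$ in the same way using coin 2. For large constants $k_2$ and $K$, with probability at least $0.9$ all these estimates are accurate to $\tau/4$, and all win frequencies between candidates are accurate to $\epsilon$.

Let $u$ and $v$ minimize the estimated distances to $i$ and $j$. On these events, $d(i,u)$ and $d(j,v)$ are at most $3\tau/4$. By (6), $|P_{uv}-P_{ij}|\le6\epsilon$. The win frequency of $u$ over $v$, taken to be $\frac12$ if $u=v$, is thus within $7\epsilon<\Delta/2$ of $P_{ij}$. Comparing it with $\frac12+\frac\Delta2$ is a split test. ∎

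## Appendix H. Proof of Proposition 14

**(a)** Take a deterministic ordering whose top two items are $i,j$, in either order. It is a noisy permutation, is ST and SST, and is a limit of BTL matrices and of Thurstone matrices. For each of these classes, the crowd with $q=1$ and a point mass at $(1,1)$ is therefore both positive and negative.

For rank 2, tie every pair except $\{i,j\}$. The crowd with $q=\frac12$ and a point mass at $(\frac12,\frac12)$ is both positive and negative. In all cases, Theorem 7 gives type III.

**(b)** Take two special items $u,v$ and any number of ordinary items, which tie with one another. For arbitrary signs $\xi,s_h\in\{\pm1\}$ and ordinary $h$, put
$$P_{uh}=0.7+0.02s_h,\qquad P_{vh}=0.8+0.02\,\xi s_h,\qquad P_{uv}=0.5+0.2\,\xi .$$
Let $\mathcal C$ consist of these matrices, their principal submatrices, and all relabelings. Every member is ST. After applying the link, it is supported on two rows and two columns, so its rank is at most 4.

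Let $\mu$ be uniform on $\{(0.68,0.78),(0.72,0.82)\}$, and let $\nu$ be uniform on $\{(0.68,0.82),(0.72,0.78)\}$. The crowd $(\frac12,\mu)$ is positive, the crowd $(\frac12,\nu)$ is negative, and the marginals agree. By Theorem 7, the type is not I.

The class is finite at each size, so taking closures adds nothing. For any $i,j$ and any other ordinary item $h$, the pair $(P_{ih},P_{jh})$ determines $P_{ij}$. Among any three items, at least one is ordinary. Hence $\mathbf W(q;z,z,z)$ cannot lie in both $\mathcal I_3^+$ and $\mathcal I_3^-$. By Theorem 7, the type is not III. ∎

## Appendix I. Proof of Proposition 15

Write $\beta=N^{-1}\sum_h(P_{ih}-P_{jh})$. By SST, $\beta\le0$ on negative instances.

Suppose $\beta^*>0$, and take $K=1$. The statistic
$$\frac2k\Big(\sum_{a:c_a=1}Y_{ih_a}-\sum_{a:c_a=2}Y_{jh_a}\Big)$$
has mean $\beta+O(1/N)$ and variance $O(1/k)$. For large $k$, Chebyshev's inequality shows that comparing it with $\beta^*/2$ is a split test.

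Suppose $\beta^*=0$. Take positive instances with $N\to\infty$ and $\beta\to0$. By SST, $\beta=N^{-1}\sum_h|P_{ih}-P_{jh}|$ on these instances. Couple the shared records of $(\mathbf P,i,j)$ and $(\mathbf P,j,i)$ using the same panel. They differ with probability at most $2kK\beta N/(N-2)$, which tends to zero. Since the first instance is positive and the second is negative, there is no shared test for any $k$ and $K$. ∎

## References

N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *Journal of Machine Learning Research*, 2012.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

C. Borgs, J. T. Chayes, D. Shah, and C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. *Operations Research*, 2022. arXiv:1712.00710.

S. Chatterjee. A deterministic theory of low rank matrix completion. *IEEE Transactions on Information Theory*, 2020. arXiv:1910.01079.

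Y. Chen, J. Fan, C. Ma, and K. Wang. Spectral method and regularized MLE are both optimal for top-K ranking. *Annals of Statistics*, 2019.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

O. Goldreich and D. Ron. On sample-based testers. *ACM Transactions on Computation Theory*, 2016.

O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 2003.

O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

R. Han, Y. Xu, and K. Chen. A general pairwise comparison model for extremely sparse networks. *Journal of the American Statistical Association*, 2023.

C. E. Lee, Y. Li, D. Shah, and D. Song. Blind regression: Nonparametric regression for latent variable models via collaborative filtering. In *Advances in Neural Information Processing Systems*, 2016.

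S. M. Lee and Y. Chen. Pairwise comparisons without stochastic transitivity: Model, theory and applications. *Journal of Machine Learning Research*, 2026. arXiv:2501.07437.

L. Lovász and B. Szegedy. Limits of dense graph sequences. *Journal of Combinatorial Theory, Series B*, 2006.

A. Rajkumar and S. Agarwal. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? In *Conference on Learning Theory*, 2016.

N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research*, 2018.

B. Szörényi, R. Busa-Fekete, A. Paul, and E. Hüllermeier. Online rank elicitation for Plackett-Luce: A dueling bandits approach. In *Advances in Neural Information Processing Systems*, 2015.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.
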